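\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\B{\boldsymbol{\beta}}
\def\G{\boldsymbol{\gamma}}
\def\M{\boldsymbol{\mu}}
\def\bxi{\boldsymbol{\xi}}
\def\bx{\boldsymbol{x}}
\def\bb{\boldsymbol{b}}
\def\bc{\boldsymbol{c}}
\def\bv{\boldsymbol{v}}
\def\bS{\mathbf{S}}
\def\cC{\mathcal{C}}
\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}
\def\cN{\mathcal{N}}
\def\cW{\mathcal{W}}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\vep{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\KL}{KL}

\title{Robust minimum distance estimation of binary and exponential family regressions in polynomial time under an arbitrary design}
\author{Claude}
\date{Autonomous unpublished manuscript}

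\begin{document}
\maketitle

\begin{abstract}
This paper proposes a randomized minimum distance estimator for regression models in which the response follows a known family with monotone likelihood ratio in the linear predictor. Binary regression with any known nondecreasing link is a special case, as is Poisson regression. The design, with $n$ observations and $J$ predictors, is arbitrary. The results involve a volume index $H$. For a Lipschitz link, $H$ is $J$ times a logarithm of $n$, the Lipschitz constant, the size of the predictors and a known bound on the parameter. If the responses are independent and on average within $\vep$ of the model in total variation, the average total variation error is $O(\sqrt{H/n}+J\vep)$. The first term is minimax up to the logarithm. If an adversary sees the data and replaces $\vep n$ observations, the error is $O(J\sqrt{J/n}+J\vep)$, which is free of $H$. The estimator does not use $\vep$. It needs a number of arithmetic operations and model evaluations that is polynomial in $n$ and $H$.
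\end{abstract}

\section{Introduction}
Minimum distance (MD) estimation goes back to Wolfowitz (1957), and Donoho and Liu (1988) explained why it is robust: when the data lie near the model, the fitted distribution lies near the true one. The value of this guarantee depends on the distance. Distances of the Kolmogorov type give strong guarantees but are hard to minimize in many dimensions. Distances of the Cram\'er--von Mises (CvM) type are more tractable, and Koul (2002) developed their theory for regression.

Kim (2017) brought the CvM-type distance to the binary regression model $\mathbb{P}(y_k=1)=p(\bx_k'\B)$, where $\bx_k\in\R^J$ and $1\le k\le n$. His estimator minimizes
\begin{equation}\label{eq:kim}
\Big\|\sum_{k=1}^n\boldsymbol{d}_k\{y_k-p(\bx_k'\B)\}\Big\|^2
\end{equation}
for given weights $\boldsymbol{d}_k\in\R^J$. The aim was an estimator that is robust, efficient and easy to compute for a general link, and Poisson regression was named as a next step. With the recommended weights, which are a nonsingular linear transformation of the $\bx_k$, this aim is not reached. For the logistic link, (\ref{eq:kim}) then vanishes at the maximum likelihood (ML) estimator, which a few leverage points can destroy (Croux et al., 2002).

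We show that one estimator can be robust, nearly minimax at the model and computable in polynomial time, under every design. The residuals are those of (\ref{eq:kim}), but the weights change as the estimation proceeds: each predictor is divided by the current uncertainty about its own linear predictor. The results hold for every known family with monotone likelihood ratio. Let $d$ be the total variation distance between two fitted models, averaged over the design. In binary regression, this is the mean absolute difference of the fitted probabilities. At any fixed confidence level we prove the following.
\begin{itemize}
\item If the responses are independent and their distributions are on average within $\vep$ of the model, then $d(\wh\B,\B_0)\le C(\sqrt{H/n}+J\vep)$. Here $H=O(J\log n)$ whenever the Lipschitz constant of the link, the predictors and a known bound on $\|\B_0\|$ are at most polynomial in $n$.
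\item If an adversary replaces $\vep n$ observations after seeing the data, then $d(\wh\B,\B_0)\le CJ(\sqrt{J/n}+\vep)$. In this case $H$ affects only the running time.
\end{itemize}
The constant $C$ is absolute. The running time, counted in arithmetic operations and evaluations of the model, is polynomial in $n$ and $H$. At the cost of a logarithmic factor in the first bound, the estimator can also be made to coincide asymptotically with an efficient one at the model. We do not know whether the factor $J$ in front of $\vep$ is necessary for polynomial time.

Section \ref{sec:MD} reviews earlier work, defines the estimator and proves its statistical properties. Section \ref{sec:comp} treats its computation and gives examples, and Section \ref{sec:concl} concludes. Vectors and matrices are set in boldface, a prime denotes transposition, and $\|\bx\|_{\bS}:=(\bx'\bS\bx)^{1/2}$. We write $\mathrm{I}$ for an indicator, $\pi(g)$ for $\int g\,d\pi$, and $\KL$ for the Kullback--Leibler divergence, and we put $\sgn0=0$. The letter $C$ denotes absolute constants, whose values may change.

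\section{Minimum distance estimation}\label{sec:MD}
\subsection{Review of related literature}
The classical robust estimators for binary regression, such as those of Copas (1988), K\"unsch et al.\ (1989) and Bianco and Yohai (1996), are justified by influence functions and by asymptotics at a fixed model. Baraud and Chen (2024) obtained finite-sample Hellinger bounds for exponential family regression under any design. Their bounds have no factor $J$ in the contamination term, but no polynomial-time algorithm is known for their estimator. Alquier and Gerber (2024) obtained design-free bounds in a kernel distance, for the minimizer of a nonconvex criterion. The polynomial-time methods of Diakonikolas et al.\ (2019), Prasad et al.\ (2020) and Awasthi et al.\ (2022) have a better dependence on $J$ under contamination, but they assume a regular distribution of the predictors.

For general designs and monotone links, Kakade et al.\ (2011) and Chen et al.\ (2020) gave algorithms whose bounds are polynomial in the Lipschitz constant and in $\|\B_0\|$. Such bounds become vacuous for nearly separated data. The closest earlier result is due to Chandrasekaran et al.\ (2025). For the logistic link and similar links that approach their limits quickly, they obtained a running time polylogarithmic in $\|\B_0\|$ and a sample size independent of it, and they allowed a small misspecification. Their bound on the squared error yields the rate $(J/n)^{1/4}$ in $d$, up to logarithms. The step link with random misclassification was treated by Blum et al.\ (1998), Cohen (1997) and Diakonikolas et al.\ (2021). To our knowledge, neither bound in the introduction was known in polynomial time for general monotone links.

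Several ingredients of our method are known. The convex loss below is a version of the matching loss of Auer et al.\ (1995). Dividing a predictor by a matrix norm is familiar from Krasker and Welsch (1982) and from the work on step links. Log-concave exponential weights were used by Kalai and Vempala (2002) and, for search with corrupted answers, by Paes Leme et al.\ (2022). Tracking a Kullback--Leibler divergence is a standard PAC-Bayesian device (Catoni, 2007). The final selection follows Yatracos (1985), with a distance related to the regression depth of Rousseeuw and Hubert (1999). Our contribution is to standardize each loss by the current exponential weights and to flatten those weights after every step. The standardization removes the design and the link from the analysis, and the flattening pays for the outliers.

\subsection{The MD estimation with adaptive weights}
Let $\bx_1,\dots,\bx_n\in\R^J$ be arbitrary. Let $\{P_s:s\in\R\}$ be a known family of distributions on $\R$, with distribution functions $G_s$ and densities $f_s$ with respect to a $\sigma$-finite measure. The model states that $y_k$ has distribution $P_{\bx_k'\B_0}$. Put
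\[
\tau(s,t):=\sup_A|P_s(A)-P_t(A)|,\qquad
d(\B,\G):=\frac1n\sum_{k=1}^n\tau(\bx_k'\B,\bx_k'\G).
\]
Let $\vep\ge0$ be the unknown level of contamination. We make two assumptions.
\begin{itemize}
\item[(\textbf{a.1})] The family has monotone likelihood ratio: $f_s(y)f_t(v)\ge f_s(v)f_t(y)$ whenever $s<t$ and $y<v$.
\item[(\textbf{a.2})] For known $\rho>0$ and $H\ge J$, the neighborhood
\[
\cN:=\{\B\in\Theta:d(\B,\B_0)\le\vep+1/n\},\qquad \Theta:=\{\B:\|\B\|\le\rho\},
\]
has at least $e^{-H}$ times the volume of $\Theta$.
\end{itemize}

\begin{rem}\label{rem:H}
Assumption (\textbf{a.1}) holds for binary regression with any nondecreasing $p:\R\to[0,1]$. It also holds for a one-parameter natural exponential family whose natural parameter is nondecreasing in $s$.

Assumption (\textbf{a.2}) only fixes a scale. Suppose that $\|\B_0\|\le\rho/2$ and that $\tau(s,\bx_k'\B_0)\le L|s-\bx_k'\B_0|$ for all $s$ and $k$. Let $\bar x$ be an upper bound for $n^{-1}\sum_k\|\bx_k\|$, where up to $\vep n$ terms may be left out of the sum. Then $\cN$ contains the ball of radius $\min\{\rho/2,1/(nL\bar x)\}$ around $\B_0$, and we may take
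\begin{equation}\label{eq:H}
H=J\log(3+nL\rho\bar x).
\end{equation}
\end{rem}

We consider two kinds of contamination.
\begin{itemize}
\item[(\textbf{c.1})] The $y_k$ are independent. The distribution of $y_k$ is within total variation distance $\vep_k$ of $P_{\bx_k'\B_0}$, and $n^{-1}\sum_k\vep_k\le\vep$.
\item[(\textbf{c.2})] The $y_k$ are drawn independently from the model. An adversary then inspects them and replaces at most $\vep n$ of the pairs $(\bx_k,y_k)$ by arbitrary pairs.
\end{itemize}
Since the design is arbitrary, (\textbf{c.1}) already allows $\vep n$ leverage points with wrong responses. Under (\textbf{c.2}), $d$ refers to the original design. In both cases, the random numbers used by the estimator are independent of the observed data.

We first reduce a general response to a bounded one. For $a,s\in\R$, define the median score and its mean by
\[
\psi_a(y):=\int_0^1\mathrm{I}\big\{(1-u)G_a(y-)+uG_a(y)>\tfrac12\big\}\,du,\qquad
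F_a(s):=\int\psi_a\,dP_s.
\]
For a distribution $Q$ of the pair $(\bx,y)$ and $\bb,\bc\in\R^J$, define
\begin{gather*}
\cW_Q(\B;\bb,\bc):=\E_Q\big[\sgn(\bx'\bb)\{\psi_{\bx'\bc}(y)-F_{\bx'\bc}(\bx'\B)\}\big],\\
\cK_Q(\B):=\sup_{\bb,\bc}|\cW_Q(\B;\bb,\bc)|,\qquad
d_Q(\B,\G):=\E_Q\,\tau(\bx'\B,\bx'\G).
\end{gather*}
We use the subscript $n$ when $Q$ is the empirical distribution of the observed pairs. Since $0\le\psi_a\le1$,
\begin{equation}\label{eq:lip}
|\cK_Q(\B)-\cK_Q(\G)|\le d_Q(\B,\G).
\end{equation}
The Kolmogorov-type distance $\cK_n$ is the one we would like to minimize. We shall instead construct a short list of candidates and minimize a finite version of it.

Let $\pi$ be a distribution on $\Theta$ with mean $\M$ and positive definite covariance matrix $\boldsymbol{\Sigma}$. Call a vector $\bc$ and a symmetric matrix $\bS$ a \emph{summary} of $\pi$ if
\begin{equation}\label{eq:summary}
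|\bx'(\bc-\M)|\le\tfrac1{20}\|\bx\|_{\boldsymbol{\Sigma}},\qquad
\|\bx\|_{\boldsymbol{\Sigma}}\le\|\bx\|_{\bS}\le2\|\bx\|_{\boldsymbol{\Sigma}}
\qquad\text{for all }\bx.
\end{equation}
Given a summary and an observation $(\bx,y)$, put $a:=\bx'\bc$ and
\begin{equation}\label{eq:loss}
z(\B):=\frac{\bx'(\B-\bc)}{\|\bx\|_{\bS}},\qquad
\ell(\B):=\frac1{\|\bx\|_{\bS}}\int_a^{\bx'\B}\{F_a(s)-\psi_a(y)\}\,ds.
\end{equation}
Both are taken to be zero when $\bx=\boldsymbol0$. Note that $|\ell|\le|z|$. Lemma \ref{lem:score} below shows that $F_a$ is nondecreasing, so that $\ell$ is convex.

\begin{rem}
In binary regression with a continuous link,
\[
-\nabla\ell(\B)=\frac{\bx}{2\max\{p(a),1-p(a)\}\,\|\bx\|_{\bS}}\,\{y-p(\bx'\B)\}.
\]
This is a summand of (\ref{eq:kim}), with a weight determined by the summary.
\end{rem}

A \emph{run} of length $T$ with step size $0<\theta\le1/4$ starts from the function $U_1:=0$ on $\Theta$. At step $t\le T$, let $\pi_t$ have density proportional to $e^{-U_t}$ on $\Theta$, and compute a summary $(\bc_t,\bS_t)$ of $\pi_t$. Then take the next observation, form its loss $\ell_t$ by (\ref{eq:loss}), and set
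\begin{equation}\label{eq:update}
V_t:=U_t+\theta\ell_t-\min_\Theta(U_t+\theta\ell_t),\qquad
U_{t+1}:=(1-\lambda)V_t,\qquad\lambda:=\theta^2/J.
\end{equation}
Every $U_t$ is continuous and convex, with minimum zero. The run returns $\bc_1,\dots,\bc_T$.

Fix $0<\alpha\le1/2$ and put $m:=\lceil\log_2(8/\alpha)\rceil$. For every $\theta\in[1/n,1/4]$ that is a power of two, make the following runs.
\begin{itemize}
\item[(A)] Put the observations in uniformly random order. Make one run on each of the first $m$ consecutive blocks of length $\lfloor n/(4m)\rfloor$.
\item[(B)] Make $m$ independent runs, each on $\lceil nH\rceil$ observations drawn from the data with replacement.
\end{itemize}
Let $\cC$ consist of the origin and all returned points. The MD estimator $\wh\B$ is a minimizer over $\cC$ of
\begin{equation}\label{eq:L}
\cL(\B):=\max_{\bc,\G\in\cC}|\cW_n(\B;\G-\bc,\bc)|.
\end{equation}
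In the proofs of this section, all summaries are taken to satisfy (\ref{eq:summary}), and the failure probabilities add up to at most $\alpha/2$. The other $\alpha/2$ is reserved for computing the summaries in Section \ref{sec:time}.

\subsection{Finite-sample properties of the MD estimation}
The first lemma shows that the median score captures half of the total variation distance.

\begin{lem}\label{lem:score}
Assume (\textbf{a.1}). Then $\psi_a(y)$ is nonincreasing in $a$, $F_a(s)$ is nondecreasing in $s$, and $\tau(a,s)$ does not decrease as $s$ moves away from $a$. Moreover,
\begin{equation}\label{eq:half}
|F_a(s)-F_a(a)|\ge\tau(a,s)/2.
\end{equation}
\end{lem}
\begin{proof}
Under (\textbf{a.1}), $f_t-f_s$ changes sign at most once, from negative to positive, when $s<t$. Hence $G_s(y)$ is nonincreasing in $s$, and $\tau(s,t)=\sup_y|G_s(y)-G_t(y)|$. As $\psi_a$ is nondecreasing in $y$, the three monotonicity claims follow.

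If $y\sim P_a$ and $u$ is independent and uniform on $(0,1)$, then $(1-u)G_a(y-)+uG_a(y)$ is uniform. Thus $F_a(a)=1/2$. Also, $\psi_a(y)>0$ implies $\psi_a(v)=1$ for all $v>y$, so $\psi_a$ is a one-sided test. Among all tests with mean $1/2$ under $P_a$, it therefore has the largest mean under $P_s$ for $s>a$ and the smallest for $s<a$ (Lehmann and Romano, 2005, Theorem 3.4.1). Let $A:=\{f_s>f_a\}$. The two tests $\frac12\pm\frac12\{\mathrm{I}_A-P_a(A)\}$ take values in $[0,1]$ and have mean $1/2$ under $P_a$. Their means under $P_s$ are $\frac12\pm\frac12\tau(a,s)$. This proves (\ref{eq:half}).
\end{proof}

In the next two lemmas, $U$ is a continuous convex function on $\Theta$ with minimum zero, $\pi$ has density proportional to $e^{-U}$ and mean $\M$, and $(\bc,\bS)$ is a summary of $\pi$.

\begin{lem}\label{lem:lc}
For every $\bx\ne\boldsymbol0$, the function $z$ in (\ref{eq:loss}) satisfies
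\begin{itemize}
\item[(i)] $\pi(z\ge1/40)\ge1/4$ and $\pi(z\le-1/40)\ge1/4$;
\item[(ii)] $\pi(e^{|z|/2})\le4$;
\item[(iii)] $|z(\G)|\le12J+2U(\G)$ for all $\G\in\Theta$.
\end{itemize}
\end{lem}
\begin{proof}
Let $\bxi\sim\pi$, and let $Z$ be $\bx'\bxi$ standardized to mean zero and variance one. Then $Z$ is log-concave. Hence its density is at most one, each of the events $Z\ge0$ and $Z\le0$ has probability at least $1/e$, and $\mathbb{P}(|Z|>u)\le e^{1-u}$ (Lov\'asz and Vempala, 2007, Section 5).

By (\ref{eq:summary}), $Z\ge1/10$ implies $z(\bxi)\ge1/40$. Since $1/e-1/10>1/4$, this and its mirror image give (i). Next, $|z(\bxi)|\le|Z|+1/20$, and the tail bound gives $\E e^{|Z|/2}\le2\sqrt e$. This yields (ii).

For (iii), let $\nu$ be the distribution of $(\G+\bxi)/2$. A change of variables, the convexity of $U$ and $U\ge0$ give
\[
\KL(\nu\|\pi)=J\log2+\E\big[U\big((\G+\bxi)/2\big)-U(\bxi)\big]\le J\log2+U(\G)/2.
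\]
The inequality $\nu(g)\le\KL(\nu\|\pi)+\log\pi(e^g)$ and (ii) show that $\nu(|z|)\le2\KL(\nu\|\pi)+2\log4$. Likewise $\pi(|z|)\le2\log4$. Because $z$ is affine, $z(\G)=2\nu(z)-\pi(z)$. Therefore
\[
|z(\G)|\le4J\log2+2U(\G)+6\log4\le12J+2U(\G).\qedhere
\]
\end{proof}

The following lemma takes the place of the local quadratic expansion in the classical theory. It holds on all of $\Theta$, and its constants depend on neither the design nor the family.

\begin{lem}\label{lem:step}
Assume (\textbf{a.1}). For every distribution $Q$ of $(\bx,y)$ and every $\G\in\Theta$,
\[
\E_Q[\ell(\G)-\pi(\ell)]\le-\tfrac1{320}\,d_Q(\bc,\G)+\{13J+2U(\G)\}\,\cK_Q(\G).
\]
\end{lem}
\begin{proof}
The event $\bx=\boldsymbol0$ contributes nothing, so fix $\bx\ne\boldsymbol0$. Put $a:=\bx'\bc$ and $s:=\bx'\G$. For $\B\in\Theta$,
\begin{equation}\label{eq:split}
\ell(\B)-\ell(\G)=\frac1{\|\bx\|_{\bS}}\int_s^{\bx'\B}\{F_a(u)-F_a(s)\}\,du
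-\{\psi_a(y)-F_a(s)\}\frac{\bx'(\B-\G)}{\|\bx\|_{\bS}}.
\end{equation}
The first term is nonnegative because $F_a$ is nondecreasing. If $s\le a$ and $z(\B)\ge1/40$, keeping only the integral from $a$ to $\bx'\B$ shows that it is at least $|F_a(a)-F_a(s)|/40$. The same bound holds if $s>a$ and $z(\B)\le-1/40$. By Lemma \ref{lem:lc}(i) and (\ref{eq:half}), the $\pi$-mean of the first term is at least $\tau(a,s)/320$.

Taking the $\pi$-mean of the second term replaces $\B-\G$ by $\bv:=\M-\G$. Let $\bb\sim N(\boldsymbol0,\bS)$, and let $c_0$ be the mean absolute value of a standard normal variable. Then
\[
\E_{\bb}\big[\sgn(\bx'\bb)\,\bb'\bS^{-1}\bv\big]=c_0\frac{\bx'\bv}{\|\bx\|_{\bS}},\qquad
\E_{\bb}|\bb'\bS^{-1}\bv|=c_0\|\bv\|_{\bS^{-1}}.
\]
Fubini's theorem therefore gives
\[
\Big|\E_Q\Big[\{\psi_a(y)-F_a(s)\}\frac{\bx'\bv}{\|\bx\|_{\bS}}\Big]\Big|
=\frac1{c_0}\big|\E_{\bb}[\cW_Q(\G;\bb,\bc)\,\bb'\bS^{-1}\bv]\big|
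\le\cK_Q(\G)\|\bv\|_{\bS^{-1}}.
\]
Finally, $\|\bv\|_{\bS^{-1}}=\sup_{\bx\ne\boldsymbol0}|z(\M)-z(\G)|\le13J+2U(\G)$, by (\ref{eq:summary}) and Lemma \ref{lem:lc}(iii).
\end{proof}

We can now analyze a run. For a distribution $Q$, put
\[
\kappa(Q):=\cK_Q(\B_0)+\sup_{\G\in\cN}d_Q(\G,\B_0).
\]

\begin{thm}\label{thm:run}
Assume (\textbf{a.1}) and (\textbf{a.2}). In a run of length $T$ with step size $\theta$, let $Q_t$ be the conditional distribution of the $t$th observation given the past, which includes $(\bc_t,\bS_t)$. If $2J\kappa(Q_t)\le\theta$ almost surely for every $t$, then
\[
\frac1T\sum_{t=1}^T\E\,d_{Q_t}(\bc_t,\B_0)\le320\Big(\frac H{\theta T}+27\theta\Big).
\]
\end{thm}
\begin{proof}
By $|\ell_t|\le|z|$, Lemma \ref{lem:lc}(iii) and $\theta\le1/4$, we have $\max U_{t+1}\le2\max U_t+6J$. Hence
\begin{equation}\label{eq:osc}
\max_\Theta U_t\le6J\,2^t,
\end{equation}
and all variables below are bounded. Let $\nu$ be the uniform distribution on $\cN$, and put $X_t:=\KL(\nu\|\pi_t)$. Then $X_t\ge0$, and $X_1\le H$ by (\textbf{a.2}). Let $\wt\pi_t$ have density proportional to $e^{-V_t}$. We follow the divergence through the two halves of (\ref{eq:update}).

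For the first half, use $e^{-v}\le1-v+v^2e^{|v|}/2$ and $z^2e^{|z|/4}\le9e^{|z|/2}$. Together with Lemma \ref{lem:lc}(ii), they give
\begin{equation}\label{eq:tilt}
\KL(\nu\|\wt\pi_t)-X_t=\theta\nu(\ell_t)+\log\pi_t(e^{-\theta\ell_t})
\le\theta\{\nu(\ell_t)-\pi_t(\ell_t)\}+18\theta^2.
\end{equation}
For the second half, let $\B_*$ minimize $V_t$. The map $\B\mapsto\lambda\B_*+(1-\lambda)\B$ sends $\Theta$ into itself, and $V_t(\lambda\B_*+(1-\lambda)\B)\le(1-\lambda)V_t(\B)$ by convexity. Thus $\int_\Theta e^{-V_t}\ge(1-\lambda)^J\int_\Theta e^{-(1-\lambda)V_t}$. Since $V_t\ge U_{t+1}$ and $-J\log(1-\lambda)\le2\theta^2$,
\begin{equation}\label{eq:flat}
X_{t+1}-\KL(\nu\|\wt\pi_t)=-\lambda\nu(V_t)+\log\frac{\int_\Theta e^{-(1-\lambda)V_t}}{\int_\Theta e^{-V_t}}
\le-\lambda\nu(U_{t+1})+2\theta^2.
\end{equation}

For $\G\in\cN$, (\ref{eq:lip}) gives $\cK_{Q_t}(\G)\le\kappa(Q_t)$, and the triangle inequality gives $d_{Q_t}(\bc_t,\G)\ge d_{Q_t}(\bc_t,\B_0)-\kappa(Q_t)$. Integrate Lemma \ref{lem:step} with respect to $\nu$ to obtain
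\begin{align*}
\theta\,\E_{Q_t}[\nu(\ell_t)-\pi_t(\ell_t)]
&\le-\frac\theta{320}d_{Q_t}(\bc_t,\B_0)+\theta\kappa(Q_t)\{14J+2\nu(U_t)\}\\
&\le-\frac\theta{320}d_{Q_t}(\bc_t,\B_0)+7\theta^2+\lambda\nu(U_t).
\end{align*}
Combining this with (\ref{eq:tilt}) and (\ref{eq:flat}), we see that $Y_t:=X_t+\lambda\nu(U_t)$ satisfies
\[
\E Y_{t+1}\le\E Y_t-\frac\theta{320}\E\,d_{Q_t}(\bc_t,\B_0)+27\theta^2.
\]
Sum over $t$, and use $Y_1\le H$ and $Y_{T+1}\ge0$.
\end{proof}

Two more lemmas are needed to pass from the runs to $\wh\B$. Put
\[
\eta:=C_1\sqrt{\{J+\log(1/\alpha)\}/n},
\]
where $C_1$ is a sufficiently large absolute constant.

\begin{lem}\label{lem:vc}
Assume (\textbf{a.1}) and either (\textbf{c.1}) or (\textbf{c.2}). Let $e_1,\dots,e_n$ be independent Bernoulli variables with mean $1/2$. Each of the following holds with probability at least $1-\alpha/8$:
\[
\cK_n(\B_0)\le2\vep+\eta,\qquad
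\sup_{\B}\Big|\frac1n\sum_{k=1}^ne_k\tau(\bx_k'\B,\bx_k'\B_0)-\frac12d(\B,\B_0)\Big|\le\eta.
\]
\end{lem}
\begin{proof}
Fix $(\bx,y)$ and a level $v$. By Lemma \ref{lem:score}, whether $\sgn(\bx'\bb)\psi_{\bx'\bc}(y)>v$ is decided by the position of $(\bb,\bc)$ relative to at most three hyperplanes of $\R^{2J}$. For $N\ge J$ such points and levels, there are thus at most $(CN/J)^{2J}$ patterns. Hence these functions form a VC-subgraph class of dimension at most $CJ$. The same holds for the functions $(\bx,e)\mapsto e\,\tau(\bx'\B,\bx'\B_0)$, where two hyperplanes suffice.

Consider a class of functions bounded by one, with VC-subgraph dimension at most $CJ$, and $n$ independent variables. Symmetrization and the entropy integral bound the expected supremum of the centered empirical means by $C\sqrt{J/n}$ (van der Vaart and Wellner, 1996, Section 2.3, Corollary 2.2.8 and Theorem 2.6.7). By the bounded differences inequality, the supremum is at most $\eta$ with probability at least $1-\alpha/8$. This gives the second claim.

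For the first claim under (\textbf{c.1}), note that $|\E\psi_a(y_k)-F_a(\bx_k'\B_0)|\le\vep_k$ for every $a$. Under (\textbf{c.2}), apply the bound to the original sample. The replacement changes each $\cW_n(\B_0;\bb,\bc)$ by at most $2\vep$.
\end{proof}

\begin{lem}\label{lem:select}
Under (\textbf{a.1}), $d_n(\wh\B,\B_0)\le5\min_{\bc\in\cC}d_n(\bc,\B_0)+4\cK_n(\B_0)$.
\end{lem}
\begin{proof}
Let $\bc\in\cC$ and $\bb:=\wh\B-\bc$. By Lemma \ref{lem:score} and the definition of $\wh\B$,
\[
\tfrac12d_n(\wh\B,\bc)\le\cW_n(\bc;\bb,\bc)-\cW_n(\wh\B;\bb,\bc)
\le\cL(\bc)+\cL(\wh\B)\le2\cL(\bc)\le2\cK_n(\bc).
\]
Now apply (\ref{eq:lip}) and the triangle inequality.
\end{proof}

The main result follows.

\begin{thm}\label{thm:main}
Assume (\textbf{a.1}), (\textbf{a.2}) and (\textbf{c.1}). There is an absolute constant $C_2$ such that, with probability at least $1-\alpha$,
\[
d(\wh\B,\B_0)\le C_2\Big(\sqrt{\frac{H\log(1/\alpha)}n}+J\vep\Big).
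\]
\end{thm}
\begin{proof}
Since $d\le1$, we may assume that $\sqrt{Hm/n}+J\vep$ is below a small absolute constant. Then $n\ge8m$, the block length $T:=\lfloor n/(4m)\rfloor$ is at least $n/(8m)$, and
\[
\theta_0:=6J(\vep+1/n)+\sqrt{H/T}\le1/8.
\]
Fix a step size $\theta\in[\theta_0,2\theta_0]$ from the grid, and consider its $m$ runs of type (A), one after another.

At any step, let $R$ be the set of indices that these runs have not yet used, so that $|R|\ge3n/4$. Given the past, the next index is uniform on $R$, and the responses indexed by $R$ keep their original distributions. The conditional distribution $Q$ of the next observation therefore satisfies
\[
\cK_Q(\B_0)\le\frac1{|R|}\sum_{k\in R}\vep_k\le\tfrac43\vep,\qquad d_Q\le\tfrac43d.
\]
Hence $\kappa(Q)\le3(\vep+1/n)$, and Theorem \ref{thm:run} applies to each run, conditionally on the preceding runs. Its bound is at most $C\theta_0$. By Markov's inequality, each run has conditional probability at least $1/2$ of containing a step with
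\begin{equation}\label{eq:good}
d_{Q_t}(\bc_t,\B_0)\le C\theta_0.
\end{equation}
So some run contains such a step, except with probability $2^{-m}\le\alpha/8$.

It remains to transfer (\ref{eq:good}) from $R$ to the whole design. Let $N$ be an independent binomial$(n,1/2)$ variable. Let $e_k$ indicate that $k$ is among the last $N$ indices in the random order. Then the $e_k$ are independent Bernoulli variables with mean $1/2$. Except with probability $e^{-n/8}\le\alpha/8$, we have $N\le3n/4$, and then $\{k:e_k=1\}\subset R$ at every step. On the events of Lemma \ref{lem:vc}, it follows that
\[
d_{Q_t}(\bc_t,\B_0)\ge\frac1n\sum_{k=1}^ne_k\tau(\bx_k'\bc_t,\bx_k'\B_0)\ge\tfrac12d(\bc_t,\B_0)-\eta.
\]
Thus $\min_{\bc\in\cC}d(\bc,\B_0)\le C(\theta_0+\eta)$. Under (\textbf{c.1}) we have $d_n=d$, so Lemma \ref{lem:select} gives $d(\wh\B,\B_0)\le C(\theta_0+\eta+\vep)$. As $J\le H\le n$, this is the stated bound. The four excluded events have total probability at most $\alpha/2$.
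\end{proof}

\begin{rem}
The first term is minimax up to the logarithm in (\ref{eq:H}). Take the logistic link, a one-way layout with $J$ equal groups, and $\|\B_0\|\le\sqrt J$. This is the problem of estimating $J$ success probabilities from $n/J$ trials each. Its minimax risk in $d$ is of order $\sqrt{J/n}$, while $H=O(J\log n)$.
\end{rem}

\subsection{Robustness}
The proof of Theorem \ref{thm:main} uses the independence of the responses, which an adversary can destroy. The runs of type (B) give a guarantee that survives such an adversary. It is also free of $H$, so it does not weaken as the data approach separation.

\begin{thm}\label{thm:robust}
Assume (\textbf{a.1}), (\textbf{a.2}) and either (\textbf{c.1}) or (\textbf{c.2}). With probability at least $1-\alpha$,
\[
d(\wh\B,\B_0)\le CJ\Big(\sqrt{\frac{J+\log(1/\alpha)}n}+\vep\Big).
\]
\end{thm}
\begin{proof}
Condition on observed data with $\cK_n(\B_0)\le2\vep+\eta$. In a run of type (B), every $Q_t$ is the empirical distribution. Since $|d_n-d|\le\vep$, we have $\kappa(Q_t)\le4\vep+\eta+1/n$. Put
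\[
\theta_0:=2J(4\vep+\eta+1/n)+n^{-1/2}.
\]
The claim is trivial if $\theta_0>1/8$. Otherwise, take $\theta\in[\theta_0,2\theta_0]$ from the grid. As $T\ge nH$, the bound of Theorem \ref{thm:run} is at most $C\theta_0$. By Markov's inequality and the independence of the $m$ runs, $\min_{\bc\in\cC}d_n(\bc,\B_0)\le C\theta_0$ except with probability $\alpha/8$. Lemma \ref{lem:select} and $|d_n-d|\le\vep$ complete the proof.
\end{proof}

\begin{rem}
The factor $J$ in front of $\vep$ comes from the requirement of fast computation. The proof of Lemma \ref{lem:select} shows that a point minimizing $\cK_n$ over $\R^J$ to within $\eta$ has error $O(\eta+\vep)$. On the other hand, for $p(s)=\mathrm{I}(s>0)$, estimation under (\textbf{c.1}) includes finding a halfspace with approximately the fewest misclassified points. Any constant approximation ratio for that problem is NP-hard (Arora et al., 1997). The best published polynomial-time ratio that we know of is of order $J/\log J$ (Kearns and Li, 1993).
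\end{rem}

\subsection{Efficiency}
Because $\wh\B$ is accurate without being told $\vep$, it can be used to check any other estimator. Let $\wt\B$ be such an estimator, and take $\alpha=1/n$. Put $\delta_n:=2C_2\sqrt{H\log n/n}$ and
\[
\B^\dagger:=\begin{cases}\wt\B,&\text{if }d_n(\wt\B,\wh\B)\le\delta_n,\\ \wh\B,&\text{otherwise.}\end{cases}
\]

\begin{cor}
Assume (\textbf{a.1}) and (\textbf{a.2}). Theorems \ref{thm:main} and \ref{thm:robust} hold for $\B^\dagger$, with $\delta_n+\vep$ added to their bounds. If $\vep=0$ and $d(\wt\B,\B_0)=O_p(\sqrt{J/n})$, then $\mathbb{P}(\B^\dagger=\wt\B)\to1$ as $n\to\infty$.
\end{cor}
\begin{proof}
We always have $d(\B^\dagger,\wh\B)\le\delta_n+\vep$, which gives the first claim. When $\vep=0$, Theorem \ref{thm:main} gives $d(\wh\B,\B_0)\le\delta_n/2$ with probability at least $1-1/n$. Moreover, $d(\wt\B,\B_0)=o_p(\delta_n)$.
\end{proof}

\begin{rem}
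For fixed $J$ and bounded $L\bar x$, every $\sqrt n$-consistent $\wt\B$ meets the last condition. If $\wt\B$ is asymptotically efficient, then so is $\B^\dagger$. Under the usual regularity conditions, one may use the ML estimator, or one scoring step from a $\sqrt n$-consistent minimizer of (\ref{eq:kim}).
\end{rem}

\section{Computation and examples}\label{sec:comp}
\subsection{Computational aspects}\label{sec:time}
We count real arithmetic operations, random draws, and evaluations of $\psi_a(y)$, $F_a(s)$ and $\int_a^sF_a$. In binary regression, these evaluations reduce to those of $p$ and its antiderivative.

We use the following consequence of the rounding and sampling algorithms of Lov\'asz and Vempala (2006, 2007). Let $U$ be a convex function on a ball in $\R^J$, given by an evaluation oracle, with $\max U-\min U\le M$. Then one can sample from the density proportional to $e^{-U}$, to within total variation distance $\zeta$, at a cost polynomial in $J$, $\log(2+M)$ and $\log(1/\zeta)$.

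\begin{thm}
Under (\textbf{a.1}), the estimator $\wh\B$ can be computed at a cost polynomial in $n$, $H$ and $\log(1/\alpha)$, in such a way that Theorems \ref{thm:main} and \ref{thm:robust} hold as stated.
\end{thm}
\begin{proof}
The total number of steps in all runs is polynomial, and $J\le H$. Up to an additive constant, which does not affect $\pi_t$, we have $U_t=\theta\sum_{i<t}(1-\lambda)^{t-i}\ell_i$. So it can be evaluated at polynomial cost. By (\ref{eq:osc}), the logarithm of its oscillation is polynomial. Hence we can sample from $\pi_t$.

Let $\bc_t$ be the mean of independent draws, and let $\bS_t$ be twice their covariance matrix. In coordinates in which $\pi_t$ is isotropic, the exponential tail bound applies to every coordinate. Therefore a number of draws polynomial in $J$ and $\log(1/\zeta)$ estimates all first and second moments to within $1/(100J)$, except with probability $\zeta$. This implies (\ref{eq:summary}).

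Choose the error probabilities so that they add up to at most $\alpha/2$ over all draws and steps, and stop the computation if it exceeds its polynomial budget. With probability at least $1-\alpha/2$, the computation agrees with an ideal version that replaces any invalid summary by the exact mean and covariance matrix. The proofs of Section \ref{sec:MD} apply to that version. Finally, minimizing (\ref{eq:L}) over $\cC$ costs $O(nJ|\cC|^3)$.
\end{proof}

\subsection{Examples}
\subsubsection{Logit, probit and Cauchit links}
These links are Lipschitz with $L\le1$, so (\ref{eq:H}) applies. The same is true of the misclassification links $q+(1-2q)p$ of Copas (1988), for known $q<1/2$. For the Cauchit and misclassification links, the log-likelihood need not be concave. Theorem \ref{thm:main} is therefore of interest for them even when $\vep=0$.

\subsubsection{Halfspaces with random classification noise}
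Let $p(s)=q+(1-2q)\mathrm{I}(s>0)$ for a known $q<1/2$. Let the predictors be independent draws from any distribution under which $|\bx'\B_0|\ge g\|\bx\|$, where $\|\B_0\|=1$ and $0<g\le1$. All parameters within $g/2$ of $\B_0$ define the same model. So (\textbf{a.2}) holds with $\rho=2$ and $H=J\log(4/g)$.

Here $d(\wh\B,\B_0)/(1-2q)$ is the fraction of design points on which the two halfspaces disagree. Apply Theorem \ref{thm:main} conditionally on the predictors, and then the VC inequality. With probability at least $1-2\alpha$, the two halfspaces disagree on a set of probability at most $\delta$, provided that
\[
n\ge\frac{CJ\log(4/g)\log(1/\alpha)}{(1-2q)^2\delta^2}.
\]
This sample size is linear in $J$ and logarithmic in $1/g$. The earlier polynomial-time bounds that we know of for this problem are polynomial in $1/g$ or of higher order in $J$. Diakonikolas et al.\ (2023) gave evidence that polynomial-time methods cannot avoid the quadratic dependence on $1/\delta$.

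\subsubsection{Poisson regression}
Let $P_s$ be the Poisson distribution with mean $e^s$, and suppose that the true means are at most $\Lambda\ge1$. Since $\tau(s,t)\le\min\{1,|e^s-e^t|\}$, Remark \ref{rem:H} applies with $L=2\Lambda$. The largest mean thus enters Theorem \ref{thm:main} only through its logarithm, and it does not enter the bound of Theorem \ref{thm:robust}.

\section{Conclusion}\label{sec:concl}
This paper gives one polynomial-time MD estimator for every regression model with a known monotone likelihood ratio family, under every design. With independent responses, its total variation error is $O(\sqrt{H/n}+J\vep)$, where $H$ is the volume index of (\textbf{a.2}). With adversarial replacement, its error is $O(J\sqrt{J/n}+J\vep)$. The results are theoretical: the constants and the degree of the polynomial are large, and we have made no numerical study. It remains open whether the bound $O(\sqrt{J/n}+J\vep)$ can be attained in polynomial time under adversarial replacement, and whether the factor $J$ can be substantially reduced.

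\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}\small
\item Alquier, P. and Gerber, M. (2024). Universal robust regression via maximum mean discrepancy. \emph{Biometrika} 111.
\item Arora, S., Babai, L., Stern, J. and Sweedyk, Z. (1997). The hardness of approximate optima in lattices, codes, and systems of linear equations. \emph{J. Comput. System Sci.} 54.
\item Auer, P., Herbster, M. and Warmuth, M. (1995). Exponentially many local minima for single neurons. \emph{NIPS}.
\item Awasthi, P., Das, A., Kong, W. and Sen, R. (2022). Trimmed maximum likelihood estimation for robust learning in generalized linear models. arXiv:2206.04777.
\item Baraud, Y. and Chen, J. (2024). Robust estimation of a regression function in exponential families. \emph{J. Statist. Plann. Inference} 233.
\item Bianco, A. and Yohai, V. (1996). Robust estimation in the logistic regression model. In \emph{Robust Statistics, Data Analysis, and Computer Intensive Methods}. Springer.
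\item Blum, A., Frieze, A., Kannan, R. and Vempala, S. (1998). A polynomial-time algorithm for learning noisy linear threshold functions. \emph{Algorithmica} 22.
\item Catoni, O. (2007). \emph{PAC-Bayesian Supervised Classification}. IMS.
\item Chandrasekaran, G., Klivans, A., Stavropoulos, K. and Vasilyan, A. (2025). A fully polynomial-time algorithm for robustly learning halfspaces over the hypercube. arXiv:2511.07244.
\item Chen, S., Koehler, F., Moitra, A. and Yau, M. (2020). Classification under misspecification: halfspaces, generalized linear models, and connections to evolvability. arXiv:2006.04787.
\item Cohen, E. (1997). Learning noisy perceptrons by a perceptron in polynomial time. \emph{FOCS}.
\item Copas, J. (1988). Binary regression models for contaminated data. \emph{J. Roy. Statist. Soc. B} 50.
\item Croux, C., Flandre, C. and Haesbroeck, G. (2002). The breakdown behavior of the maximum likelihood estimator in the logistic regression model. \emph{Statist. Probab. Lett.} 60.
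\item Diakonikolas, I., Kamath, G., Kane, D., Li, J., Steinhardt, J. and Stewart, A. (2019). Sever: a robust meta-algorithm for stochastic optimization. \emph{ICML}.
\item Diakonikolas, I., Kane, D. and Tzamos, C. (2021). Forster decomposition and learning halfspaces with noise. \emph{NeurIPS}.
\item Diakonikolas, I., Diakonikolas, J., Kane, D., Wang, P. and Zarifis, N. (2023). Information-computation tradeoffs for learning margin halfspaces with random classification noise. \emph{COLT}.
\item Donoho, D. and Liu, R. (1988). The ``automatic'' robustness of minimum distance functionals. \emph{Ann. Statist.} 16.
\item Kakade, S., Kalai, A., Kanade, V. and Shamir, O. (2011). Efficient learning of generalized linear and single index models with isotonic regression. arXiv:1104.2018.
\item Kalai, A. and Vempala, S. (2002). Efficient algorithms for universal portfolios. \emph{J. Mach. Learn. Res.} 3.
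\item Kearns, M. and Li, M. (1993). Learning in the presence of malicious errors. \emph{SIAM J. Comput.} 22.
\item Kim, J. (2017). Robust and efficient estimation of binary regression parameters via solving a $L_2$ optimization problem. arXiv:1703.07044, revised version.
\item Koul, H. (2002). \emph{Weighted Empirical Processes in Dynamic Nonlinear Models}. Springer.
\item Krasker, W. and Welsch, R. (1982). Efficient bounded-influence regression estimation. \emph{J. Amer. Statist. Assoc.} 77.
\item K\"unsch, H., Stefanski, L. and Carroll, R. (1989). Conditionally unbiased bounded-influence estimation in general regression models, with applications to generalized linear models. \emph{J. Amer. Statist. Assoc.} 84.
\item Lehmann, E. and Romano, J. (2005). \emph{Testing Statistical Hypotheses}, 3rd ed. Springer.
\item Lov\'asz, L. and Vempala, S. (2006). Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. \emph{FOCS}.
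\item Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30.
\item Paes Leme, R., Podimata, C. and Schneider, J. (2022). Corruption-robust contextual search through density updates. \emph{COLT}.
\item Prasad, A., Suggala, A., Balakrishnan, S. and Ravikumar, P. (2020). Robust estimation via robust gradient estimation. \emph{J. Roy. Statist. Soc. B} 82.
\item Rousseeuw, P. and Hubert, M. (1999). Regression depth. \emph{J. Amer. Statist. Assoc.} 94.
\item van der Vaart, A. and Wellner, J. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Wolfowitz, J. (1957). The minimum distance method. \emph{Ann. Math. Statist.} 28.
\item Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13.
\end{list}
\end{document}
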